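# A Squared-Logarithm Law for Multi-Armed Bandits with Censored Consumption of Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bandit problem of Bengs and Hüllermeier, in which a learner pulls an arm under a resource limit of its own choice and sees the outcome only if the arm finishes within that limit. We determine the optimal regret when the limits form a fine grid or an interval and the expected gain has a kink at its maximum. With $m$ equidistant limits, $T$ rounds and $M=\min\{m,T\}\to\infty$, it equals
$$(\Gamma+o(1))\big(\log M\log T-\tfrac12\log^2M\big),$$
where $\Gamma\ge1$ is an explicit constant involving the dilogarithm. On an interval this is $(\Gamma/2+o(1))\log^2T$, whereas logarithmic regret is attainable without censoring. Earlier upper bounds for these instances are polynomial in $m$ or $T$. We prove the lower bound in finite-time form and match it with an algorithm that draws limits from a Pareto distribution and discards them by betting.

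## 1 Introduction

The *multi-armed bandit* (MAB) problem is one of the few models of sequential learning for which the cost of exploration is known exactly. With finitely many arms, the best achievable regret grows like $\log T$, and its coefficient is given by Kullback–Leibler divergences [11, 8]. Such a law tells the designer of an algorithm how much room for improvement is left.

Bengs and Hüllermeier [4] introduced a variant motivated by algorithm selection. The learner chooses a solver together with a resource limit, such as a timeout. A run that exceeds the limit is penalized and its outcome stays hidden. For finitely many limits, they bound the regret by a sum of logarithmic terms, one for each arm/limit pair. For an interval of limits, they bound the simple regret by $O((\log T/T)^{1/(d+2)})$, where $d$ is the near-optimality dimension. They give no regret lower bound.

We ask how far these guarantees can be improved as the set of limits becomes large. We consider instances whose expected gain falls off linearly to the right of the best limit $\tau^*$, which belong to the most favorable case $d=0$. This is the typical situation when consumption is discrete and the penalty increases with the limit.

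Even a learner that has found $\tau^*$ must rule out that slightly more patience would pay off. It has to do so at every distance $y$ between $1/M$ and $1$. We show that each dyadic range of distances costs a regret of order $\log(Ty)$, and that these costs add up. The tests at different distances share evidence, because a run that is stopped early is still partly informative about longer limits. Accounting exactly for this sharing produces the dilogarithm.

Section 2 describes the setting. Section 3 defines the constant $\Gamma$ and states the lower bound. Section 4 presents the *Resource-censored Pareto Probing* (`RCPP`) algorithm, which attains the bound and has regret $O(\sqrt{nT\log(nT)})$ on every $n$-armed instance. We discuss related work in Section 5 and conclude in Section 6. A list of symbols and all proofs are in the supplementary material.

## 2 The Bandit Problem

**Learning process.** There are $n$ arms and $T\ge3$ rounds. An *instance* $P=(P_1,\dots,P_n)$ assigns to each arm an arbitrary joint law of a reward $R\in[0,1]$ and a consumption $C\ge0$. In round $t$, the learner picks an arm $I_t\in[n]$ and a limit $\tau_t\in\mathcal M_m$, where
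$$\mathcal M_m=\{j\tau_{\max}/m: j\in[m]\}\quad(3\le m<\infty),\qquad \mathcal M_\infty=(0,\tau_{\max}].$$
The learner may randomize, and it knows $T$ and $m$. We write $\xi=\tau_{\max}/m$ for the mesh and $M=\min\{m,T\}$.

**Feedback.** A fresh pair $(R,C)$ is drawn from $P_{I_t}$. The learner sees this pair if $C\le\tau_t$. Otherwise it learns only that $C>\tau_t$.

**Gain and regret.** For a known cost function $c$ and a known penalty function $\lambda$, the payoff at limit $\tau$ is
$$Y(\tau)=(R-c(C))\mathbb 1_{\{C\le\tau\}}-\lambda(\tau)\mathbb 1_{\{C>\tau\}}.$$
Let $\nu_{i,\tau}=\mathbb E_{P_i}Y(\tau)$ be the *gain*, let $\nu^*$ be its supremum over $[n]\times\mathcal M_m$, and let $\Delta_{i,\tau}=\nu^*-\nu_{i,\tau}$ be the *gap*. The regret is $\mathcal R_{T,m}(P)=\mathbb E\sum_{t\le T}\Delta_{I_t,\tau_t}$.

**Costs and penalties.** As in [4], $c$ and $\lambda$ are nondecreasing and $c$ takes values in $[0,1]$. Throughout, we also assume that on $[0,\tau_{\max}]$
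$$c\text{ is continuous},\qquad \lambda\text{ is 1-Lipschitz},\qquad c\le\lambda .$$
Any Lipschitz constant can be brought to 1 by changing the resource unit, which affects neither the regret nor $\Gamma$. In particular, the PAR10 choice $c(x)=x$, $\lambda(x)=10x$ of [4] is covered.

Put $H=1+\lambda(\tau_{\max})$ and $h(\tau)=1-c(\tau)+\lambda(\tau)\in[1,H]$. All payoffs lie in an interval of length $H$. On $\{C\le\tau_{\max}\}$, define the *advantage of finishing*
$$Z=R-c(C)+\lambda(C)\in[0,h(C)].$$
For $\tau<\tau'$, checking the three possible positions of $C$ gives
$$Y(\tau')-Y(\tau)=Z\,\mathbb 1_{\{\tau<C\le\tau'\}}-\int_\tau^{\tau'}\mathbb 1_{\{C>v\}}\lambda'(v)\,dv. \tag{1}$$
The integral lies in $[0,\tau'-\tau]$. Hence, for every arm $i$,
$$0\le\mathbb E[Z;\ \tau<C\le\tau']\le\nu_{i,\tau'}-\nu_{i,\tau}+(\tau'-\tau), \tag{2}$$
$$\mathbb E\big(Y(\tau')-Y(\tau)\big)^2\le H\,\mathbb E|Y(\tau')-Y(\tau)|\le H\big(|\nu_{i,\tau'}-\nu_{i,\tau}|+2(\tau'-\tau)\big). \tag{3}$$
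By (2), raising a limit by $x$ lowers the gain by at most $x$.

**Quality of a learner.** An instance-dependent lower bound has to exclude learners that are tailored to one instance.

**Definition 1.** For $\kappa\ge1$, an instance is *$\kappa$-sharp* if there is a pair $(i^*,\tau^*)$ such that, for all $\tau\in(0,\tau_{\max}]$ and $i\ne i^*$,
$$\nu_{i^*,\tau^*}-\nu_{i^*,\tau}\ge|\tau-\tau^*|/\kappa,\qquad \nu_{i^*,\tau^*}-\nu_{i,\tau}\ge1/\kappa .$$
Let $\mathcal S_m(\kappa)$ be the set of such instances with $\tau^*\in\mathcal M_m$. For a given learner, put
$$W_{T,m}(\kappa)=\max\Big\{1,\sup_{Q\in\mathcal S_m(\kappa)}\mathcal R_{T,m}(Q)\Big\}.$$
The learner is *uniformly good* if $\sup_mW_{T,m}(\kappa)=T^{o(1)}$ for every $\kappa$.

This is the requirement of Lai and Robbins [11], imposed uniformly over instances with a given margin. The $\epsilon$-optimal limits of a sharp instance lie in an interval of length $O(\epsilon)$, so its near-optimality dimension, in the usual packing sense, is zero.

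## 3 Lower Bound for Finite and Arbitrary Resource Limits

### 3.1 The Regret Constant

**Definition 2.** A sharp instance is *kinked* if, on some interval $0<x<x_0\le\tau_{\max}-\tau^*$, the following hold.

1. The derivative $\lambda'(\tau^*+x)$ exists and has a limit $\lambda'_+$ as $x\downarrow0$.
2. For arm $i^*$, the law of $(C-\tau^*,Z)$ has the form $dx\,\mu_x(dz)$. The $\mu_x$ are finite measures on $[0,h(\tau^*+x)]$ that converge weakly, as $x\downarrow0$, to a finite measure $\mu$, possibly zero.

Away from this interval, nothing beyond sharpness is required. Set
$$h^*=h(\tau^*),\qquad b=\lambda'_+\,P_{i^*}(C>\tau^*),\qquad a=b-\int z\,\mu(dz).$$
By (1), $x\mapsto\Delta_{i^*,\tau^*+x}$ is absolutely continuous on $[0,x_0)$, with a derivative that tends to $a$ as $x\downarrow0$. Thus $1/\kappa\le a\le b\le1$. With the dilogarithm
$$\mathrm{Li}_2(s)=\sum_{j\ge1}\frac{s^j}{j^2}=-\int_0^s\frac{\log(1-t)}t\,dt,$$
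define
$$J(u)=ub-\int\mathrm{Li}_2(uz)\,\mu(dz),\qquad J^*=\max_{0\le u\le1/h^*}J(u),\qquad \Gamma(P)=\frac a{J^*}. \tag{4}$$
We have $J^*>0$ because $J'(0)=a$. Since $\mathrm{Li}_2(s)\ge s$, we also have $J(u)\le ua$, and therefore $\Gamma(P)\ge h^*\ge1$.

**Example 1 (discrete consumption).** Let $\lambda$ have a continuous positive derivative, and let each arm's consumption take finitely many values, unknown to the learner. Suppose that the gain has a unique maximizer over $[n]\times[0,\tau_{\max}]$, with $0<\tau^*<\tau_{\max}$.

By (1), each gain curve is upper semicontinuous and is nonincreasing between atoms. Uniqueness forces an upward jump at $\tau^*$ and a negative slope after it. So the instance is kinked with $\mu=0$, and
$$\Gamma(P)=1-c(\tau^*)+\lambda(\tau^*).$$
The distributions enter only through $\tau^*$. For PAR10, in its original units, $\Gamma(P)=1+9\tau^*$.

**Example 2 (continuous consumption).** Take one arm with $R\equiv1$, and let $\tau_{\max}=1$ and $c(x)=\lambda(x)=x$ on $[0,1]$. Let $C$ have density $1$ on $(0,\frac12]$ and $\frac14$ on $(\frac12,1]$, with its remaining mass beyond $1$. The gain has derivative $\tau$ on $(0,\frac12)$ and a derivative in $[-\frac14,-\frac18]$ on $(\frac12,1)$. Hence the instance is kinked at $\tau^*=\frac12$, and it satisfies the smoothness assumption of [4]. Here $b=\frac12$ and $\mu$ is a point mass of weight $\frac14$ at $1$, so
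$$\Gamma(P)=\frac1{\max_{0\le u\le1}\,(2u-\mathrm{Li}_2(u))}\approx1.90 .$$

### 3.2 The Lower Bound

The following bound holds for every learner and every horizon (see Section A for the proof). We write $\log_+=\max\{0,\log\}$.

**Theorem 1.** *Let $P$ be kinked and $\varepsilon>0$. There is a constant $K$ such that, for every learner, every $T$, and every $m\le\infty$ with $\tau^*\in\mathcal M_m$ and $m\ge K^2$,*
$$\mathcal R_{T,m}(P)\ \ge\ (\Gamma(P)-\varepsilon)\int_{K/m}^{1/K}\log_+\!\Big(\frac{Ty}{K\,W_{T,m}(K)}\Big)\frac{dy}y .$$

To state its asymptotic form, put
$$\Phi(T,m)=\log M\log T-\tfrac12\log^2M .$$
In all limits $M\to\infty$, the instance is fixed, while $T$ and $m$ may vary in any manner subject to $\tau^*\in\mathcal M_m$. The choice $m=\infty$ is allowed.

**Corollary 1.** *Let $P$ be kinked.*

*(a) Every uniformly good learner has $\mathcal R_{T,m}(P)\ge(\Gamma(P)-o(1))\,\Phi(T,m)$ as $M\to\infty$.*

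*(b) If a learner's worst-case regret on $\mathcal M_\infty$ is at most $T^{\beta+o(1)}$ with $0\le\beta<1$, then*
$$\mathcal R_{T,\infty}(P)\ge\big(\tfrac12(1-\beta)^2\,\Gamma(P)-o(1)\big)\log^2T .$$

Thus, on an interval of limits, no learner with such a worst-case guarantee has logarithmic regret on even one kinked instance.

**Remark 1.** The bound does not rely on discontinuous gains. For Example 2, the alternatives used in the proof have uniformly bounded consumption densities on $(0,1]$, so their gain curves share a Lipschitz constant.

**Remark 2.** Replacing $\mathrm{Li}_2(s)$ by $-\log(1-s)$ in (4) gives the smaller function
$$\psi(u)=ub+\int\log(1-uz)\,\mu(dz),\qquad\text{with}\qquad J(u)=\int_0^u\frac{\psi(s)}s\,ds. \tag{5}$$
The function $\psi$ is an infinitesimal version of the dual formula of Honda and Takemura [8]. Informally, it measures the evidence against a limit from runs that were allowed to reach that limit, while $J$ also counts shorter runs. In Example 2, using $\psi$ in place of $J$ would give $1/(1-\log2)\approx3.26$ rather than $1.90$.

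## 4 Attaining the Lower Bound

### 4.1 Elimination with Paired Comparisons

Call a set $A$ of arm/limit pairs *$\epsilon$-flat* if its gains differ by at most $\epsilon$. If $A$ involves a single arm, we identify it with its set of limits and put
$$w(A,\epsilon)=\min\{H,\operatorname{diam}(A)+\epsilon\}.$$
Otherwise we put $w(A,\epsilon)=H$.

> **`Halve`$(A,\epsilon,\ell)$.** Play each arm occurring in $A$ at its largest limit in $A$, for $N=\lceil70H\,w(A,\epsilon)\,\ell/\epsilon^2\rceil$ rounds. These rounds reveal $N$ payoffs of every pair in $A$. Return the pairs whose empirical mean is within $\epsilon/4$ of the largest one.

**Proposition 1.** *Let $A$ be finite and $\epsilon$-flat, with $0<\epsilon\le H$, and let $\ell\ge1$. Fix a best pair of $A$. With probability at least $1-2|A|e^{-\ell}$, the output of `Halve` contains this pair and is $\epsilon/2$-flat.*

Repeated halving already achieves the order of the lower bound. To achieve its constant, we need a cheaper way to discard large limits.

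### 4.2 Resource-censored Pareto Probing

Divide the resource axis into *cells* $((j-1)\delta,j\delta]$. For a set $A$ of limits, let $\operatorname{thin}(A,\delta)$ consist of the largest element of $A$ in each cell that meets $A$. Put $p=\max\{2,\lceil\log_2\log M\rceil\}$.

A probe first guesses the best limit at low confidence. It then tests all clearly larger limits at once, using random overshoots.

> **`Probe`$(A,\epsilon)$**, for a set $A$ of limits of one arm. Let $w=w(A,\epsilon)$, $\delta=2^{-p}\epsilon$, $\bar\tau=\max A$ and $B=\operatorname{thin}(A,\delta)$. If the steps below have not finished after $\lfloor\log^3T/w\rfloor$ rounds, abort and return $A$.
>
> 1. *Guess.* Starting from $B'=B$, set $B'\leftarrow$ `Halve`$(B',2^{-r}\epsilon,\sqrt{\log T})$ for $r=0,\dots,p-1$. Let $\hat\tau=\max B'$.
> 2. *Set up.* The *targets* are the numbers $y\ge\sqrt p\,\delta$ with $\hat\tau+y\in B$. The *stakes* are $u=j/(p\bar h)$ for $j\in[p-1]$, where $\bar h=1-c(\hat\tau)+\lambda(\bar\tau)$.
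> 3. *Bet.* In each round, draw $X$ with $\mathbb P(X\ge x)=q(x):=\min\{1,\delta/x\}$. Play the smallest limit in $\mathcal M_m$ that is at least $\min\{\hat\tau+X,\bar\tau\}$. With $U=C-\hat\tau$, compute
> $$D_y=q(y)\Big(\frac{Z\,\mathbb 1_{\{0<U\le X\wedge y\}}}{q(U)}-\int_0^{X\wedge y}\frac{\mathbb 1_{\{U>x\}}\lambda'(\hat\tau+x)}{q(x)}\,dx\Big),$$
> $$\zeta_{y,u}=\log(1-uD_y)-u\,\delta\,q(y).$$
> Target $y$ is *rejected* once, for some stake $u$, the running sum of $\zeta_{y,u}$ reaches $\log(pTw)$.
> 4. *Discard.* When all targets are rejected, remove from $A$ the cells of the corresponding limits $\hat\tau+y$, and return the rest.

The played limit is at least $\hat\tau+(X\wedge y)$, so $D_y$ can be computed from the censored feedback.

**Proposition 2.** *On every instance, `Probe` removes a fixed best limit of $A$ with probability at most $1/(Tw)$.*

> **Algorithm 1: `RCPP`.** Let $\ell=\log(2nT^4)$ and $A=[n]\times\operatorname{thin}(\mathcal M_m,\tau_{\max}/T^2)$. For phases $k=0,1,2,\dots$, until $T$ rounds have been played:
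>
> 1. Set $\epsilon_k=H2^{-k}$.
> 2. If $k$ is a positive multiple of $p$, $2^{k+p}\le M$ and $w(A,\epsilon_k)<H$, set $A\leftarrow$ `Probe`$(A,\epsilon_k)$.
> 3. Set $A\leftarrow$ `Halve`$(A,\epsilon_k,\ell)$.

The algorithm uses no knowledge of $\kappa$, $a$, $b$ or $\mu$.

### 4.3 Theoretical Guarantees

**Theorem 2.** *The regret of `RCPP` satisfies the following bounds. In (a) and (b), the implied constants depend only on $H$ and $\tau_{\max}$.*

*(a) On every instance, it is $O(\sqrt{nT\log(nT)})$.*

*(b) On $\mathcal S_m(\kappa)$, it is $O(\kappa(n+\log M)\log(nT)+\log^4T)$. In particular, `RCPP` is uniformly good. The term $\log^4T$ disappears if the probes are skipped.*

*(c) On every kinked instance $P$, it is $(\Gamma(P)+o(1))\,\Phi(T,m)$ as $M\to\infty$.*

Hence Corollary 1(a) is tight, including its constant. The two theorems also give the minimax order on sharp instances.

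**Corollary 2.** *Let $P$ be kinked and let $\kappa$ be a sufficiently large constant. As $M\to\infty$ with the optimal limit of $P$ in $\mathcal M_m$, the minimax regret over $\mathcal S_m(\kappa)$ is $\Theta(\log M\log T)$.*

This applies already to one arm, where the factor $\log M$ is entirely due to censoring.

**Proposition 3.** *Let $n=1$ and suppose that $(R,C)$ is revealed in every round. Then some learner has regret $O(\log T)$ on $\mathcal S_m(\kappa)$, uniformly in $m$.*

The table compares the guarantees on a fixed kinked instance.

| | Grid, $m\le T$ | Interval |
|---|---|---|
| Bengs and Hüllermeier [4] | $O(m\log m\log T)$ | simple regret $O(\sqrt{\log T/T})$ |
| Zhao and Chen [17], one arm | $O(m\log T)$ | $O(\sqrt{T\log T})$, after discretization |
| Optimal, up to a factor $1+o(1)$ | $\Gamma(\log m\log T-\frac12\log^2m)$ | $\frac\Gamma2\log^2T$ |

Recommending the pair played by `RCPP` in a uniformly random round gives expected simple regret $O(\log^2T/T)$.

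**Remark 3.** The penalty estimate in [4] averages $\mathbb 1_{\{C>\tau\}}$ over all pulls of an arm. This includes pulls censored below $\tau$, for which the indicator is not observed. We compare with the bounds as stated there, and our theorems use only the feedback of Section 2.

## 5 Related Work

Playing a limit reveals the payoffs of all smaller limits of the same arm. Zhao and Chen [17] study such *one-sided feedback* for arbitrary payoff vectors, and we borrow their rule of playing the most informative surviving action. Their gap-dependent bound scales with the inverse of the smallest gap on the informative side of the optimum, which is of order $m$ here. Our halving schedule follows Auer and Ortner [2]. Exploiting the small variance of paired differences is standard under margin conditions [13], and Proposition 3 is a bound of that familiar type.

For a fixed finite set of actions, the optimal coefficient of $\log T$ in a structured problem is described by the optimization problem of Graves and Lai [7]; see also [6]. These results do not cover action sets that are infinite or grow with $T$. Our proof uses the same change-of-measure principle, with alternatives at all scales down to about $1/M$. Integrating $\log(Ty)$ over scales recalls the $\log^2T$ Bayes risk of Lai [10]. There, the integral is an average over instances, whereas here every scale is paid for on the same instance.

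Besbes and Muharremoglu [5] quantify the price of censoring in the newsvendor problem, where it can turn bounded regret into logarithmic regret. In repeated auctions, Weed et al. [16] and Achddou et al. [1] obtain $O(\log^2T)$ upper bounds under regularity conditions, with lower bounds of order $\log T$. In those models the competing bid is observed or its law is known. Bachoc et al. [3] obtain polylogarithmic regret for censored budget allocation under diminishing returns. We are not aware of an earlier $\log^2T$ lower bound for censored limits, or of the constant (4).

Our test is a betting procedure in the sense of Waudby-Smith and Ramdas [15]. Betting on importance-weighted observations appears in [9], and the unbiased estimate $D_y$ uses random truncation as in [14]. The new ingredient is the Pareto design, which makes one sample optimal for all scales at once.

## 6 Conclusion and Future Work

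We have determined the optimal regret for censored consumption of resources on kinked instances. The dependence on the number of limits can be reduced from $m\log m$ to $\log m$, and no further. On an interval, the optimal regret is asymptotic to $\frac12\Gamma(P)\log^2T$.

Our exact results do not cover smooth interior maxima or penalties with jumps. We also have not shown that the constant in Corollary 1(b) is attainable. Finally, `RCPP` needs the horizon and its error terms vanish slowly, so a practical anytime algorithm with the same constant would be of interest.

---

# Supplementary Material

## List of Symbols

| Symbol | Meaning |
|---|---|
| $m,\ \xi,\ M$ | number of limits, mesh, $\min\{m,T\}$ |
| $Z,\ h(\tau),\ H$ | advantage of finishing, its bound at $C=\tau$, payoff range |
| $a,\ b,\ \mu,\ h^*$ | local data of a kinked instance (Section 3.1) |
| $J,\ J^*,\ \Gamma,\ \psi$ | see (4) and (5) |
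| $\mathcal S_m(\kappa),\ W_{T,m}(\kappa)$ | sharp instances and the worst regret on them |
| $\epsilon_k,\ w,\ \delta,\ p$ | phase accuracy, width, probe resolution, phases per probe |

We use three standard facts.

- **Bernstein's inequality.** Consider a sum of $N$ i.i.d. variables with variance at most $\sigma^2$, each within $L$ of its mean. It deviates from its mean by $t$ or more in a given direction with probability at most $\exp(-t^2/(2N\sigma^2+2Lt/3))$.
- **Ville's inequality.** A nonnegative supermartingale starting at $1$ ever reaches $s$ with probability at most $1/s$.
- **Change of measure** [12, Chapters 14–15]. For the laws $\mathbb P,\mathbb Q$ of the history under two instances and any event $E$, we have $\mathbb P(E)+\mathbb Q(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb Q)}$. Moreover, $\mathrm{KL}(\mathbb P\|\mathbb Q)$ is the $\mathbb P$-expected sum of the one-round feedback divergences at the played pairs.

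## A Proof of Theorem 1: Regret Lower Bound

Let $P$ be kinked and $\kappa$-sharp. For arm $i^*$, write
$$V=C-\tau^*,\qquad S(x)=P_{i^*}(V>x),\qquad \Delta(x)=\Delta_{i^*,\tau^*+x}.$$
Note that $S(0)\ge b>0$. In this section, $\nu^*$ always refers to $P$.

**Parameters.** Fix $\eta\in(0,a/2)$. On $[0,1/h^*)$, the function $\psi$ is concave, with $\psi(0)=0$ and $\psi'(0)=a>0$. Let
$$u^*=\sup\{u\in[0,1/h^*):\psi(u)\ge0\}.$$
Then $u^*>0$ and $0\le\psi\le1$ on $[0,u^*)$. Either $u^*=1/h^*$ or $\psi(u^*)=0$. In both cases we can fix $u\in(0,u^*)$ with $\psi(u)\big(\frac1{uh^*}-1\big)\le\eta$. Put $\rho=\psi(u)/(uh^*)+4\eta$, so that
$$J(u)-\psi(u)+\rho\le J^*+5\eta. \tag{6}$$

Choose $x_1\in(0,x_0)$ with $\Delta'\ge a-\eta$ almost everywhere on $(0,x_1)$. We take $0<y_0\le x_1/(4\kappa)$ sufficiently small, independently of $m$, $T$ and the learner. In particular, we require that on $0<x\le2y_0$:

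- $u\,h(\tau^*+x)$ is bounded away from $1$;
- $S(x)$ is bounded away from $0$;
- the total mass of $\mu_x$ is bounded.

The symbols $O$ and $o$ below refer to $y\to0$ and are uniform in $x$ and $m$.

**Alternatives.** Let $y>0$ with $\xi/\eta\le y\le y_0$. Choose $y'\in[(1+\eta)y,(1+2\eta)y]$ with $\tau^*+y'\in\mathcal M_m$. Then $y'\le2y$. The instance $Q_y$ differs from $P$ only in arm $i^*$, whose law is modified as follows.

- On $\{V\le0\}$, it is unchanged.
- On $\{0<V\le y\}$, it is multiplied by $(1-uZV/y)^{-1}$.
- On $\{y<V\le y'\}$, mass $\rho y$ is added, with $R=1$ and $V$ uniform on $(y,y']$.
- On $\{V>y'\}$, it is multiplied by the constant $\gamma$ that makes the total mass one.

For $0\le x\le y'$, the mass added on $\{V\le x\}$ is
$$e(x)=\int_0^{x\wedge y}\!\!\int\frac{uzv/y}{1-uzv/y}\,\mu_v(dz)\,dv+\rho y\,\frac{(x-y)_+}{y'-y}=O(x\wedge y). \tag{7}$$
Thus $\gamma=1-e(y')/S(y')\in[\frac12,1]$ for small $y_0$.

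**Lemma 1.** *Let $K_0=\max\{4\kappa,2/\eta\}$. Then $Q_y\in\mathcal S_m(K_0)$. Under $Q_y$, every pair other than those of the form $(i^*,\tau)$ with $\tau>\tau^*+y$ has gap at least $\eta y$.*

*Proof.* Let $\phi(x)$ be the gain of $(i^*,\tau^*+x)$ under $Q_y$, minus $\nu^*$. For $x\le0$ we have $\phi(x)=-\Delta(x)\le-|x|/\kappa$.

On $(0,y)$, identity (1) gives, almost everywhere,
$$\phi'(x)=\int\frac{z\,\mu_x(dz)}{1-uzx/y}-\lambda'(\tau^*+x)\big(S(x)-e(x)\big)=-\psi'(ux/y)+o(1).$$
Here we used that weak convergence is uniform over a bounded equicontinuous family of integrands. Therefore $\phi(x)=-y\,\psi(ux/y)/u+o(y)$ on $[0,y]$. Since $\psi\ge0$ on $[0,u]$, it follows that $\phi\le\eta y/2$ on $[0,y]$ for small $y_0$.

On $(y,y')$, the added mass gives
$$\phi'(x)\ge\frac{\rho y}{y'-y}\,h(\tau^*+x)-1\ge\frac{4\eta}{2\eta}-1=1 .$$
Integrating the first of these inequalities yields
$$\phi(y')\ge y\big(-\psi(u)/u+\rho h^*-2\eta-o(1)\big)\ge\tfrac32\eta y .$$
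Consequently,
$$\phi(y')-\phi(x)\ge\begin{cases}\eta y+(-x)_+/\kappa,&x\le y,\\ y'-x,&y<x\le y'.\end{cases}$$
In both cases this is at least $(y'-x)/K_0$.

For $x>y'$, the difference $Y(\tau^*+x)-Y(\tau^*+y')$ vanishes outside $\{V>y'\}$. Hence
$$\phi(y')-\phi(x)=\gamma\big(\Delta(x)-\Delta(y')\big).$$
If $x\le x_1$, then $\Delta(x)-\Delta(y')\ge(a-\eta)(x-y')\ge(x-y')/(2\kappa)$. If $x>x_1$, sharpness and (2) give $\Delta(x)-\Delta(y')\ge x/\kappa-y'\ge x/(2\kappa)$. Thus $\phi(y')-\phi(x)\ge(x-y')/(4\kappa)$.

Finally, the other arms have gaps at least $\phi(y')+1/\kappa$. So $Q_y$ is $K_0$-sharp with optimal pair $(i^*,\tau^*+y')$, and the claim about gaps follows. ∎

**Lemma 2.** *There is a measurable function $k_y(x)\ge0$, with $k_y(0)=0$, that bounds the divergence of the feedback law under $P$ from that under $Q_y$ at the pair $(i^*,\tau^*+x)$. For all $0\le x\le\tau_{\max}-\tau^*$, it satisfies*
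$$\int_0^{y_0}k_y(x)\,\frac{dy}y\le\frac{J^*+7\eta}{a-\eta}\,\Delta(x).$$

*Proof.* The likelihood ratio is constant on $\{V>y'\}$, so the divergence is constant for $x\ge y'$. Let $x\le y'$.

On $\{y<V\le y'\}$ we have $dP/dQ_y\le1$. The uncensored outcomes therefore contribute at most
$$\int_0^{x\wedge y}\!\!\int\log(1-uzv/y)\,\mu_v(dz)\,dv .$$
The censored outcome contributes
$$S(x)\log\frac{S(x)}{S(x)-e(x)}\le e(x)+\frac{e(x)^2}{S(x)-e(x)}.$$
Let $g(t)=\log(1-t)+t/(1-t)\ge0$. By (7), for a constant $K_1$ that does not increase as $y_0$ shrinks, we may take
$$k_y(x)=\int_0^{x\wedge y}\!\!\int g(uzv/y)\,\mu_v(dz)\,dv+\rho y\,\mathbb 1_{\{x>y\}}+K_1(x\wedge y)^2 .$$
This expression is defined for all $y\in(0,y_0]$.

Put $\bar x=x\wedge y_0$ and integrate each term against $dy/y$. For the first term, the substitution $t=uzv/y$ gives
$$\int_v^{y_0}g(uzv/y)\frac{dy}y\le\int_0^{uz}\frac{g(t)}t\,dt=-\mathrm{Li}_2(uz)-\log(1-uz).$$
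The $\mu_v$-integral of the right-hand side tends to $J(u)-\psi(u)$ as $v\downarrow0$. For small $y_0$, the first term thus contributes at most $(J(u)-\psi(u)+\eta)\bar x$. The second contributes $\rho\bar x$. Since $(x\wedge y)^2/y\le\bar x$, the third contributes at most $K_1y_0\bar x\le\eta\bar x$. By (6), the total is at most $(J^*+7\eta)\bar x$.

It remains to note that $\Delta(x)\ge(a-\eta)\bar x$. For $x\le x_1$ this holds by the choice of $x_1$. For $x>x_1$ we have $\Delta(x)\ge x_1/\kappa\ge y_0$. ∎

*Proof of Theorem 1.* Write $W=W_{T,m}(K_0)$ and $s_t=(\tau_t-\tau^*)_+\mathbb 1_{\{I_t=i^*\}}$. Let $E$ be the event that $s_t>y$ in at least $T/2$ rounds.

Each round with $s_t>y$ costs at least $y/K_0$ under $P$. By Lemma 1, every other round costs at least $y/K_0$ under $Q_y$. Both instances belong to $\mathcal S_m(K_0)$, and rounds with $s_t=0$ have the same feedback law under both. Hence
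$$2W\ge\frac{Ty}{2K_0}\big(\mathbb P_P(E)+\mathbb P_{Q_y}(E^c)\big)\ge\frac{Ty}{4K_0}\exp\Big(-\mathbb E_P\sum_tk_y(s_t)\Big).$$
It follows that $\mathbb E_P\sum_tk_y(s_t)\ge\log_+\big(Ty/(8K_0W)\big)$. Integrate this against $dy/y$, and apply Tonelli's theorem and Lemma 2:
$$\frac{J^*+7\eta}{a-\eta}\,\mathcal R_{T,m}(P)\ge\int_{\xi/\eta}^{y_0}\log_+\Big(\frac{Ty}{8K_0W}\Big)\frac{dy}y .$$
Choose $\eta$ with $(a-\eta)/(J^*+7\eta)\ge\Gamma(P)-\varepsilon$, and let $K=\max\{8K_0,\tau_{\max}/\eta,1/y_0\}$. ∎

*Proof of Corollary 1.* Write $W=W_{T,m}(K)$. For $M\ge K^2$, the integral in Theorem 1 is at least
$$\int_{K/M}^{1/K}\log\Big(\frac{Ty}{KW}\Big)\frac{dy}y=\log\frac M{K^2}\,\Big(\log T-\tfrac12\log M-\log(KW)\Big). \tag{8}$$
If $W=T^{o(1)}$, this equals $(1-o(1))\Phi(T,m)$. For $m=\infty$, the integral in Theorem 1 equals $\frac12\log_+^2\big(T/(K^2W)\big)$. Letting $\varepsilon\downarrow0$ proves both claims. ∎

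## B Proofs of Propositions 1 and 2: Validity of the Subroutines

*Proof of Proposition 1.* Let $w=w(A,\epsilon)$, and note that $w\ge\epsilon$. For each pair in $A$, subtract the $s$-th payoff of the fixed best pair from its own $s$-th payoff. These $N$ differences are i.i.d. in $[-H,H]$. Their second moment is at most $2Hw$: this is trivial if $w=H$, and follows from (3) otherwise.

By Bernstein's inequality, their average deviates from its mean by more than $\epsilon/4$ with probability at most
$$2\exp\Big(-\frac{N\epsilon^2/16}{4Hw+H\epsilon/3}\Big)\le2e^{-\ell}.$$
If no such deviation occurs, the best pair survives, and every survivor's gain is within $\epsilon/2$ of the best. ∎

*Proof of Proposition 2.* Condition on the outcome of Step 1. The variable $X$ is independent of $(R,C)$, so (1) gives
$$\mathbb ED_y=q(y)\,(\nu_{i,\hat\tau+y}-\nu_{i,\hat\tau}),$$
where $i$ is the probed arm. Since $q$ is nonincreasing, $D_y\le\bar h$, and hence $1-uD_y>0$ for every stake.

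The best limit can be removed only if the element of $B$ in its cell is $\hat\tau+y$ for a rejected target $y$. By (2), and because $\hat\tau\in A$, this target satisfies $\nu_{i,\hat\tau+y}\ge\nu_{i,\hat\tau}-\delta$. Therefore
$$\mathbb Ee^{\zeta_{y,u}}\le\big(1+u\delta q(y)\big)e^{-u\delta q(y)}\le1 .$$
Ville's inequality and a union bound over the $p-1$ stakes finish the proof. ∎

## C Proof of Theorem 2: Regret Bounds of `RCPP`

We may assume $T\ge\tau_{\max}$, since otherwise the regret is at most $H\tau_{\max}$. Let $(i^\circ,\tau^\circ)$ be a best pair of the initial set, with gain $\nu^\circ$. By (2),
$$\nu^*-\nu^\circ\le\tau_{\max}/T^2\le1/T .$$
Define the *loss* of a round as $(\nu^\circ-\nu_{I_t,\tau_t})_+$. The regret exceeds the expected total loss by at most $1$.

Phase $k$ takes at least $70\cdot2^k$ rounds, so only phases with $2^k<T$ can begin. In these phases $\epsilon_k\ge1/T$. Losses are nonnegative, so for an upper bound we may let all these phases run to completion.

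**First part: failures and the bounds (a) and (b).**

Call $(A,\epsilon)$ *sound* if $A$ contains $(i^\circ,\tau^\circ)$ and is $\epsilon$-flat. The initial state is sound. A call from the main loop *fails* if it leads from a sound state to an unsound one, where `Halve` replaces $\epsilon$ by $\epsilon/2$. A call is *regular* if no earlier call has failed.

By Proposition 1, the probability that a main-loop call of `Halve` fails is at most $T\cdot2nT^2e^{-\ell}=1/T$. Such failures add at most $H$ to the expected loss.

Once a regular probe starts, all limits played in the rest of the run lie in $[\min A,\max A]$, on the same arm. By (2), each such round has loss at most $\epsilon+\operatorname{diam}(A)=w$. So the probe itself has loss at most $\log^3T$. By Proposition 2, its failure adds at most $Tw/(Tw)=1$ to the expected loss. Therefore
$$\mathcal R_{T,m}(P)\le\mathbb E[\text{loss in regular calls}]+O(\log T), \tag{9}$$
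and all regular probes together have loss $O(\log^4T)$.

A regular `Halve` in phase $k$ uses at most $71Hw\ell/\epsilon_k^2$ rounds per arm, each with loss at most $\epsilon_k$. For any $\epsilon>0$, the total loss of these calls is thus at most $142nH^2\ell/\epsilon+T\epsilon$. Taking $\epsilon=H\sqrt{n\ell/T}$ proves (a).

Now let $P\in\mathcal S_m(\kappa)$. In phases with $\epsilon_k\ge1/(2\kappa)$, the regular `Halve` calls have total loss at most $284nH^2\kappa\ell$. In later phases, all pairs of a sound state have gap at most $2\epsilon_k<1/\kappa$. Hence only arm $i^*$ remains, and
$$A\subseteq[\tau^*-2\kappa\epsilon_k,\tau^*+2\kappa\epsilon_k],\qquad w\le5\kappa\epsilon_k,\qquad N\le355H\kappa\ell/\epsilon_k. \tag{10}$$
Each of these later calls has loss at most $355H\kappa\ell$.

If $m\le T$ and $2\kappa\epsilon_k<\min\{1,\xi\}$, then (10) leaves only the limit $\tau^*$, and no further loss occurs. If $m>T$, then $k<\log_2M$ in any case. So at most $O(\log M)$ of the later phases incur a loss, which proves (b). For fixed $\kappa$, we have also shown that only phases $k\le\log_2M+O(1)$ incur a loss in regular calls.

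**Second part: the cost of a probe.**

From now on, $P$ is kinked and $M\to\infty$, so that $T,p\to\infty$. Constants may depend on $P$ and on the parameter $\eta$ below. Let $\mathcal K$ be the set of positive multiples $k$ of $p$ with $2^{k+p}\le M$.

For large $M$, (10) applies to every sound state in a phase $k\in\mathcal K$. A probe is then called, with
$$\delta\ge1/M,\qquad \xi=O(\delta),\qquad w=o(1),\qquad w/\delta\le5\kappa2^p\le10\kappa\log T. \tag{11}$$
All estimates below are uniform over these phases and states.

**Lemma 3.** *Let $\eta\in(0,J^*)$, let $M$ be large, and suppose $\Delta_{i^*,\hat\tau}\le3\delta$. There is a stake $u$ such that, for all targets $y$,*
$$\mathbb E\zeta_{y,u}\ge\delta(J^*-\eta),\qquad|\zeta_{y,u}|=O(1),\qquad\mathbb E\zeta_{y,u}^2=O(\delta).$$

*Proof.* Targets satisfy $\sqrt p\,\delta\le y\le w$. Thus $y=o(1)$, $\delta=o(y)$, and $|\hat\tau-\tau^*|\le3\kappa\delta=o(y)$.

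Fix $u_0\in(0,1/h^*)$ with $J(u_0)>J^*-\eta$. By continuity, $\bar h\to h^*$. The stake $u$ nearest to $u_0$ therefore satisfies $u\to u_0$ and $u\bar h\le\theta$ for a constant $\theta<1$.

Write $D_y=D^+-D^-$ according to the two terms in its definition. Then $0\le D^+\le\bar h$ and $0\le D^-\le y$. Since $1-uD_y\ge(1-uD^+)(1+uD^-)$ and $q(y)\le1/\sqrt p$,
$$\zeta_{y,u}\ge\log(1-uD^+)+uD^-(1-uy)-u\delta/\sqrt p. \tag{12}$$

For the negative part,
$$\mathbb ED^-=\frac\delta y\int_0^y\lambda'(\hat\tau+x)\,P_{i^*}(C>\hat\tau+x)\,dx=\delta\,(b+o(1)).$$
Indeed, the integrand lies in $[0,1]$, and it equals $b+o(1)$ outside an interval of length $o(y)$.

For the positive part, let $f(s,z)=\log(1-usz)/s$, extended continuously to $s=0$. On $[0,1]\times[0,\bar h]$, these functions are uniformly Lipschitz and satisfy $|f(s,z)|\le uz/(1-\theta)$. Averaging over $X$ gives
$$\mathbb E\log(1-uD^+)=\frac\delta y\,\mathbb E\Big[f\Big(\frac{U\vee\delta}y,Z\Big);\ 0<U\le y\Big].$$
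If $\hat\tau<\tau^*$, the event $\{\hat\tau<C\le\tau^*\}$ contributes $O(\delta)=o(y)$ to the last expectation, by (2). On the remaining event, $x=C-\tau^*$ is positive and ranges over an interval whose endpoints are within $o(y)$ of $0$ and $y$. There, $(U\vee\delta)/y=x/y+o(1)$. Definition 2 now yields
$$\mathbb E\log(1-uD^+)=\delta\Big(\int_0^1\!\!\int\frac{\log(1-u_0sz)}s\,\mu(dz)\,ds+o(1)\Big)=-\delta\Big(\int\mathrm{Li}_2(u_0z)\,\mu(dz)+o(1)\Big).$$
Together with (12), this gives $\mathbb E\zeta_{y,u}\ge\delta(J(u_0)-o(1))$, which proves the first claim.

Finally, $1-uD_y\ge1-\theta$ implies $|\zeta_{y,u}|=O(D^++D^-+\delta)=O(1)$. By (2), $\mathbb ED^+\le(\delta/y)(3\delta+y)=O(\delta)$. Hence $\mathbb E\zeta_{y,u}^2=O(\mathbb E|\zeta_{y,u}|)=O(\delta)$. ∎

**Lemma 4.** *A regular probe in phase $k\in\mathcal K$ has expected loss at most*
$$\Gamma(P)\,(p\log2)\log(T2^{-k})+o(p\log T).$$
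*With probability $1-o(1)$, all limits it returns are at most $\tau^*+(\sqrt p+3\kappa)\delta$.*

*Proof.* We first analyze the probe without its abort rule.

*Step 1.* By (11), $|B|\le w/\delta+2=O(\log T)$. By (2), the best element of $B$ has gap at most $\delta+1/T\le2\delta$. The conclusion of Proposition 1 holds for all $p$ calls, except with probability at most $2p|B|e^{-\sqrt{\log T}}=o(\log^{-3}T)$.

On this event, the gaps during call $r$ are at most $2^{-r}\epsilon_k+2\delta\le2\cdot2^{-r}\epsilon_k$. As in (10), the call takes $O(2^r\sqrt{\log T}/\epsilon_k)$ rounds. Thus Step 1 takes $O(\sqrt{\log T}/\delta)$ rounds, has loss $O(p\sqrt{\log T})$, and ends with $\Delta_{i^*,\hat\tau}\le3\delta$.

*Duration of Step 3.* Condition on such an outcome, fix $\eta\in(0,J^*)$, and let
$$N'=\Big\lceil\frac{\log(pTw)+\eta\log T}{\delta(J^*-\eta)}\Big\rceil=O(\log T/\delta).$$
For the stake of Lemma 3 and any target, the sum of $N'$ increments has variance $O(\log T)$. Its mean exceeds the rejection threshold by at least $\eta\log T$. By Bernstein's inequality, it falls short of the threshold with probability $T^{-\Omega(1)}$. So, except with probability $o(\log^{-3}T)$, all $O(\log T)$ targets are rejected within $N'$ rounds.

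By (11), the abort rule allows at least $\lfloor\log^2T/(10\kappa\delta)\rfloor$ rounds, so it is not triggered on these events. The returned limits are then below $\hat\tau+\sqrt p\,\delta$, which proves the second claim.

*Loss of Step 3.* A played limit $\tau$ lies in $[\hat\tau,\hat\tau+(X\wedge w)+\xi]$. If $\tau\le\tau^*$, its gap is $O(\delta)$ by (2). Otherwise its gap is at most $(a+\eta)(\tau-\tau^*)$ for large $M$. Moreover,
$$\mathbb E(X\wedge w)=\delta\big(1+\log(w/\delta)\big)\le\delta\big(p\log2+O(1)\big).$$
Also $\log(pTw)\le\log(T2^{-k})+O(\log p)$. The expected loss of $N'$ such rounds is therefore at most
$$N'\delta\big((a+\eta)\,p\log2+O(1)\big)\le\frac{a+\eta}{J^*-\eta}\,(p\log2)\big(\log(T2^{-k})+\eta\log T\big)+o(p\log T).$$
On the exceptional events, the abort rule caps the loss at $\log^3T$, which contributes $o(1)$ in expectation. Since $\eta$ is arbitrary, the first claim follows. ∎

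**Third part: the bound (c).**

Let $k\in\mathcal K$, and consider the regular `Halve` calls of the main loop in phases $k,\dots,k+p-1$. By (10), they take $O(\log T/\delta)$ rounds in total. Each plays the largest active limit, which is at least $\tau^\circ\ge\tau^*-\kappa\delta$.

On the event in Lemma 4, inequality (2) bounds the loss of each such round by $(\sqrt p+4\kappa)\delta$. The total loss is then $O(\sqrt p\log T)$. The complementary event has probability $o(1)$, and on it the total loss is $O(p\log T)$. So these calls have expected loss $o(p\log T)$.

The phases not covered in this way satisfy $k<p$ or $k>\log_2M-p$. By the first part, only $O(p)$ of them incur a loss, amounting to $O(p\log T)=o(\log M\log T)$.

Since $|\mathcal K|\le(\log_2M)/p$, inequality (9) and Lemma 4 give
$$\mathcal R_{T,m}(P)\le\Gamma(P)\sum_{k\in\mathcal K}(p\log2)(\log T-k\log2)+o(\log M\log T).$$
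The sum is at most $\int_0^{\log M}(\log T-s)\,ds=\Phi(T,m)$, and $\Phi(T,m)\ge\frac12\log M\log T$. This proves the upper bound in (c). The matching lower bound follows from (b) and Corollary 1(a). ∎

## D The Price of Censoring: Proofs of Corollary 2 and Proposition 3

*Proof of Corollary 2.* The upper bound is Theorem 2(b) with the probes skipped.

For the lower bound, apply Theorem 1 with $\varepsilon=\frac12$, and take $\kappa\ge K$ large enough that $P$ is $\kappa$-sharp. If $W_{T,m}(K)>T^{1/4}$, the worst-case regret already exceeds the claimed order. Otherwise, (8) gives
$$\mathcal R_{T,m}(P)\ge\tfrac12\log(M/K^2)\big(\tfrac14\log T-\log K\big).\qquad∎$$

*Proof of Proposition 3.* After $t$ observations, play an empirical maximizer of the gain over $G_t=\operatorname{thin}(\mathcal M_m,1/t)$. By (2), the element $\tilde\tau$ of $G_t$ in the cell of $\tau^*$ has gap at most $1/t$.

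Let $\tau\in G_t$ have gap $\Delta_\tau\ge2/t$. Then $|\tau-\tilde\tau|\le2\kappa\Delta_\tau$. The difference $Y(\tau)-Y(\tilde\tau)$ has mean at most $-\Delta_\tau/2$, and by (3) its second moment is at most $5H\kappa\Delta_\tau$. By Bernstein's inequality, $\tau$ is chosen with probability at most $e^{-2\alpha t\Delta_\tau}$, where $\alpha>0$ depends only on $H$ and $\kappa$.

Using $se^{-\alpha ts}\le1/(\alpha t)$ and sharpness, the expected gap in round $t+1$ is at most
$$\frac2t+\frac1{\alpha t}\sum_{\tau\in G_t}e^{-\alpha t|\tau-\tau^*|/\kappa}=O(1/t),$$
because $G_t$ has at most one point in each cell of length $1/t$. Summing over $t$ completes the proof. ∎
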